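# The Principal Subspace Theorem: A Proof by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal subspace theorem of Tarpey and Flury (1996) concerns a self-consistent approximation $\mathbf Y$ to a random vector $\mathbf X$ with mean zero and finite second moments. Suppose $\mathbf Y$ is a function of the projection of $\mathbf X$ onto the span of the support of $\mathbf Y$, and the regression of $\mathbf X$ on that projection is linear. Then this span has a basis of eigenvectors of the covariance matrix. We prove the theorem in a few lines, using linearity only to bound a dimension. No regression coefficient is determined, no matrix is partitioned or inverted, and the covariance matrix may be singular. The argument also applies to finite-dimensional approximations in a separable Hilbert space, and it gives a rank bound when linearity is dropped.

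*Key words and phrases:* Conditional expectation; invariant subspace; principal components; principal points; regression; self-consistency.

## 1. INTRODUCTION

A search for a low-dimensional summary of a distribution is easier if one knows which subspaces can contain it. Hastie and Stuetzle (1989) showed that a self-consistent straight line is a principal component axis. Tarpey, Li and Flury (1995) showed that the span of a set of self-consistent points of a centered elliptical distribution has a basis of eigenvectors of the covariance matrix. Tarpey and Flury (1996, Theorem 4.1) extended this to self-consistent random vectors, under measurability and linearity assumptions, and named the result the *principal subspace theorem*. There are versions for Gaussian processes (Luschgy and Pagès, 2002; Tarpey and Kinateder, 2003) and for elliptical random elements of a Hilbert space (Bali and Boente, 2009). For further developments see Tarpey (1999) and Tarpey and Loperfido (2015).

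The proof of Tarpey and Flury expresses a regression coefficient through blocks of the covariance matrix and then shows that it vanishes. Our observation is that the coefficient is not needed. A linear regression on $q$ variables takes its values in *some* subspace of dimension at most $q$, and averages of the regression cannot leave that subspace. These two facts suffice.

Section 2 fixes the assumptions, and Section 3 contains the proof. Section 4 treats nonlinear regressions and random functions. Section 5 compares the proof with earlier arguments and identifies the steps that it shares with them.

## 2. SELF-CONSISTENCY AND LINEAR REGRESSION

Let $\mathbf X$ be a $p$-variate random vector with mean $\mathbf 0$ and finite covariance matrix $\boldsymbol\Psi=\mathscr E[\mathbf X\mathbf X']$. Relations between random vectors are understood to hold almost surely.

**DEFINITION 2.1** (Tarpey and Flury, 1996). A random vector $\mathbf Y$ is called *self-consistent* for $\mathbf X$ when $\mathscr E[\mathbf X|\mathbf Y]=\mathbf Y$.

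Write $\mathscr A$ for the span of the support of $\mathbf Y$. Equivalently, $\mathscr A$ is the smallest linear subspace that contains $\mathbf Y$ with probability one. Let $q=\dim\mathscr A$, and let $\mathbf P$ be the orthogonal projection onto $\mathscr A$. We use two assumptions:

**(M)** $\mathbf Y$ is measurable with respect to $\mathbf{PX}$.

**(L)** $\mathscr E[\mathbf X|\mathbf{PX}]$ is a linear function of $\mathbf{PX}$.

Assumption (M) is that of Tarpey and Flury. In place of (L) they require that, in every orthonormal coordinate system, each set of coordinates of $\mathbf X$ have a linear regression on the others. Assumption (L) is the single instance in which the conditioning axes span $\mathscr A$, since the conditioning coordinates are their own regression. Any intercept is zero because $\mathbf X$ is centered. They also require $q<p$ and positive definite $\boldsymbol\Psi$, which we do not. Their theorem is therefore contained in Theorem 3.1 below.

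## 3. THE PRINCIPAL SUBSPACE THEOREM

If an integrable random vector lies in a subspace, then so do its mean and its conditional means, as one sees by expanding it in a basis of the subspace. The proof uses this remark twice.

**THEOREM 3.1.** *Let $\mathbf X$ have mean $\mathbf 0$ and covariance matrix $\boldsymbol\Psi$. Let $\mathbf Y$ be self-consistent for $\mathbf X$, with support spanning the $q$-dimensional subspace $\mathscr A$. If* (M) *and* (L) *hold, then $\mathscr A$ has a basis of $q$ eigenvectors of $\boldsymbol\Psi$.*

**PROOF.** By (L), the regression $\mathbf Z=\mathscr E[\mathbf X|\mathbf{PX}]$ lies in a subspace $\mathscr V$ of dimension at most $q$. By self-consistency, (M) and the tower property,

$$\mathbf Y=\mathscr E[\mathbf X|\mathbf Y]=\mathscr E[\mathbf Z|\mathbf Y]\in\mathscr V. \tag{1}$$

Thus $\mathscr A\subseteq\mathscr V$, and $\dim\mathscr A=q$ forces $\mathscr V=\mathscr A$. For $\mathbf a\in\mathscr A$ the variable $\mathbf a'\mathbf X=\mathbf a'\mathbf{PX}$ is a function of $\mathbf{PX}$, so

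$$\boldsymbol\Psi\mathbf a=\mathscr E[(\mathbf a'\mathbf X)\mathbf X]=\mathscr E[(\mathbf a'\mathbf X)\mathbf Z]\in\mathscr A. \tag{2}$$

Hence $\boldsymbol\Psi$ restricts to a symmetric map of $\mathscr A$ into itself, and such a map has a basis of eigenvectors. □

The proof also shows that $\mathbf{PX}$ is self-consistent for $\mathbf X$. Indeed, $\mathbf Z\in\mathscr A$ gives $\mathbf Z=\mathbf{PZ}=\mathscr E[\mathbf{PX}|\mathbf{PX}]=\mathbf{PX}$.

Our first example recovers the case treated by Tarpey, Li and Flury (1995). The other two show that neither (M) nor (L) can be omitted.

**EXAMPLE 3.1.** *Self-consistent points.* Let $\mathbf X$ be elliptical with mean $\mathbf 0$ and finite covariance matrix, so that (L) holds for every subspace. Let $\mathbf Y$ be the point among $\mathbf y_1,\dots,\mathbf y_k$ nearest to $\mathbf X$, with ties going to the lowest index, and suppose each point is selected with positive probability. The identity

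$$\|\mathbf X-\mathbf y_j\|^2=\|\mathbf{PX}-\mathbf y_j\|^2+\|\mathbf X-\mathbf{PX}\|^2$$

shows that the selection depends only on $\mathbf{PX}$, which is (M). If $\mathbf Y$ is self-consistent, the span of the $k$ points therefore has a basis of eigenvectors of $\boldsymbol\Psi$.

**EXAMPLE 3.2.** *Failure of* (M) (Tarpey and Flury, 1996, Examples 3.1 and 4.2). Let $\mathbf X$ be centered bivariate normal with unit variances and correlation $\rho$, where $0<|\rho|<1$. Then $\mathbf Y=(X_1,\rho X_1)'$ is self-consistent and (L) holds. However, $\boldsymbol\Psi(1,\rho)'=(1+\rho^2,2\rho)'$ is not a multiple of $(1,\rho)'$.

**EXAMPLE 3.3.** *Failure of* (L). Let $X_1$ be uniform on $\{-2,-1,1,2\}$, and put

$$X_2=X_1-\tfrac32\operatorname{sgn}X_1,\qquad \mathbf Y=\left(\tfrac32\operatorname{sgn}X_1,\;0\right)'.$$

Since $\mathscr E[X_1|\operatorname{sgn}X_1]=\frac32\operatorname{sgn}X_1$, the vector $\mathbf Y$ is self-consistent for $\mathbf X=(X_1,X_2)'$. Its support spans the $x_1$-axis, and (M) holds. However, $\boldsymbol\Psi(1,0)'=(5/2,1/4)'$ is not on that axis.

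## 4. NONLINEAR REGRESSIONS AND RANDOM FUNCTIONS

Linearity served only to bound $\dim\mathscr V$, and the value of $p$ played no part. We may therefore let $\mathbf X$ take values in a real separable Hilbert space, such as $\mathbb R^p$ or $L^2[0,T]$. Its covariance operator is then given by $\boldsymbol\Psi\mathbf a=\mathscr E[\langle\mathbf a,\mathbf X\rangle\mathbf X]$.

**THEOREM 4.1.** *Let $\mathbf X$ be a random element of a real separable Hilbert space, with mean $\mathbf 0$ and $\mathscr E\|\mathbf X\|^2<\infty$. Let $\mathbf Y$ be self-consistent for $\mathbf X$, with support spanning a subspace $\mathscr A$ of finite dimension $q$, and assume* (M). *Then the closed span $\mathscr V$ of the support of $\mathscr E[\mathbf X|\mathbf{PX}]$ contains both $\mathscr A$ and $\boldsymbol\Psi\mathscr A$. If $r=\dim\mathscr V$ is finite, then*

$$\operatorname{rank}\big[(\mathbf I-\mathbf P)\boldsymbol\Psi\mathbf P\big]\le r-q. \tag{3}$$

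*In particular, under* (L) *the subspace $\mathscr A$ has a basis of eigenvectors of $\boldsymbol\Psi$.*

The details are given in the Appendix.

The left side of (3) counts the directions in which $\boldsymbol\Psi$ moves $\mathscr A$ out of itself. The right side counts the extra dimensions occupied by the regression surface. In Example 3.3 we have $\mathscr E[\mathbf X|\mathbf{PX}]=\mathbf X$, and both sides equal one.

## 5. DISCUSSION

Tarpey and Flury (1996) complete an orthonormal basis $\mathbf A_1$ of $\mathscr A$ to an orthogonal matrix $[\mathbf A_1:\mathbf A_2]$, partition the covariance matrix, and invoke the formula

$$\mathscr E[\mathbf A_2'\mathbf X|\mathbf A_1'\mathbf X]=\mathbf A_2'\boldsymbol\Psi\mathbf A_1(\mathbf A_1'\boldsymbol\Psi\mathbf A_1)^{-1}\mathbf A_1'\mathbf X,$$

which itself rests on the normal equations. They then evaluate $\mathscr E[\mathbf A_2'\mathbf X|\mathbf Y]$ in two ways, cancel $\mathbf A_1'\mathbf Y$ and the inverse, and convert $\mathbf A_2'\boldsymbol\Psi\mathbf A_1=\mathbf 0$ into invariance of $\mathscr A$. The proof in Section 3 does without the partition, the formula and the cancellation. Avoiding the inverse is a further saving in Hilbert space, where Bali and Boente (2009) need preliminary lemmas to show that the corresponding block is nonsingular.

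Two leaner routes are the closest earlier work known to us. They are described here from memory.

The first leaves the coefficient unevaluated. One splits off the residual $\mathbf X-\mathbf{PX}$, writes its regression as $\mathbf{SPX}$, and derives $\mathbf{SY}=\mathbf 0$. Hence $\mathbf S$ vanishes on $\mathscr A$, the residual is uncorrelated with $\mathbf{PX}$, and invariance follows. This is essentially the reasoning of Luschgy and Pagès (2002) for Gaussian quantizers.

The second uses Theorem 3.1 of Li (1991) on sliced inverse regression. In our setting it gives $\mathscr E[\mathbf X|\mathbf Y]\in\boldsymbol\Psi\mathscr A$, after which a dimension count like ours completes the proof. A self-contained version must first prove Li's result, by showing that each linear combination of $\mathbf X$ uncorrelated with $\mathbf{PX}$ has zero regression on $\mathbf{PX}$.

Thus the first route solves for the regression coefficient, and the second locates the regression in terms of $\boldsymbol\Psi$. The present proof needs neither step, because the dimension bound and (1) already identify the subspace. This is the simplification that we claim. It is naturally smaller relative to these two short routes than relative to the original proof.

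The individual ingredients are not new. The tower property in (1) occurs in all of the arguments above. Equation (2) is the calculation that Hastie and Stuetzle (1989) made for a self-consistent line, and Tarpey and Flury (1996, Theorem 5.1) adapted it to principal modes of variation. We know of no earlier proof arranged as in Section 3, although we have not been able to compare it with the proofs in Tarpey and Loperfido (2015).

## APPENDIX: PROOF OF THEOREM 4.1

Put $\mathbf Z=\mathscr E[\mathbf X|\mathbf{PX}]$ and fix $\mathbf u\in\mathscr V^\perp$. By separability, $\mathbf Z$ lies in its support almost surely, so $\langle\mathbf u,\mathbf Z\rangle=0$. Self-consistency and (M) give

$$\langle\mathbf u,\mathbf Y\rangle=\mathscr E[\langle\mathbf u,\mathbf X\rangle|\mathbf Y]=\mathscr E[\langle\mathbf u,\mathbf Z\rangle|\mathbf Y]=0.$$

The closed subspace $\mathbf u^\perp$ therefore contains the support of $\mathbf Y$, and hence contains $\mathscr A$. For $\mathbf a\in\mathscr A$, the variable $\langle\mathbf a,\mathbf X\rangle$ is a square-integrable function of $\mathbf{PX}$, so

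$$\langle\mathbf u,\boldsymbol\Psi\mathbf a\rangle=\mathscr E[\langle\mathbf a,\mathbf X\rangle\langle\mathbf u,\mathbf X\rangle]=\mathscr E[\langle\mathbf a,\mathbf X\rangle\langle\mathbf u,\mathbf Z\rangle]=0.$$

Since $\mathbf u\in\mathscr V^\perp$ was arbitrary and $\mathscr V$ is closed, both $\mathscr A$ and $\boldsymbol\Psi\mathscr A$ lie in $\mathscr V$.

It follows that the range of $(\mathbf I-\mathbf P)\boldsymbol\Psi\mathbf P$ lies in $\mathscr V\cap\mathscr A^\perp$. For finite $r$ this space has dimension $r-q$, which proves (3). Under (L) we have $r\le q$, so $\mathscr V=\mathscr A$. Then $\boldsymbol\Psi$ restricts to a symmetric map of the finite-dimensional space $\mathscr A$ into itself, and this map has a basis of eigenvectors. □
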